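# On the Cost of Refuting Theories: A Short Proof of the Rivest–Sloan Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In Rivest and Sloan's model of learning, a scientist pays $c$ to compute a prediction and $d$ to run an experiment, and her prior treats predictions as independent fair bits. Their main theorem says that refuting $r$ wrong theories has expected cost at least $2cr+d\,\Omega(\lg r)$, whatever procedure she follows. We give a short proof, for any fixed $c,d>0$, using Markov's inequality and one union bound.

The proof has two further merits.

- It applies directly to every adaptive procedure. No strategy has to be shown optimal, and no expected maximum has to be estimated.
- With different parameters it gives the best constant: for fixed $c$ and $d$, the optimal expected cost is $2cr+(1+o(1))\,d\lg r$.

We also show that the bound cannot hold uniformly over all $c$ and $d$.

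## 1 Introduction

We study how much it costs to discard wrong theories when both thinking and experimenting must be paid for. Rivest and Sloan (1993), in a paper that first appeared as Rivest and Sloan (1988), modeled this question and gave the lower bound $2cr+d\,\Omega(\lg r)$ as their Theorem 1. We know of no later proof.

Their argument has three parts. It charges two predictions to each wrong theory. It then argues informally that the scientist may be assumed to follow a "standard strategy", which tests the theories in turn on a common list of experiments. Finally, it estimates the number of experiments that this strategy runs, which is the maximum of $r$ geometric random variables.

We keep the first part and replace the other two by a single inequality. Three points guide our treatment.

**(1) A few experiments from a short list are not enough.** Among $r^2$ experiments there is, with high probability, no set of $\frac12\lg r$ that refutes all $r$ theories. This is a fact about the table of predictions, so the way the scientist searches the table does not matter.

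**(2) A long list is expensive.** If she often considers more than $r^2$ experiments, her predictions alone cost more than the claimed bound, once $r$ is large.

**(3) Thinking can replace experimenting.** With enough predictions she can find far fewer experiments that do the job than the standard strategy uses (Theorem 3). A reduction to that strategy would therefore have to account for the price of such a search. Point (2) does this accounting directly. As usual, we read $\Omega(\lg r)$ as a statement about large $r$ with $c$ and $d$ fixed. Our constant is absolute, and only the threshold for $r$ depends on $d/c$. Theorem 3 shows that this dependence cannot be removed.

The tools are classical. Our union bound is the calculation that Erdős (1963) used for Schütte's tournament problem. Kleitman and Spencer (1973) used a similar one for $k$-independent families. Point (1) is an instance of random set covering, whose asymptotic optimum was found by Vercellis (1984). We handle adaptivity by the principle of deferred decisions (see Motwani and Raghavan (1995)). Our contribution is to combine these with point (2). The proofs below rely on no result from these works.

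## 2 The Model

We recall the part of Rivest and Sloan's model that we need. Like them, we call the scientist Alice.

### 2.1 Experiments and theories

There are experiments $E_0,E_1,\ldots$, and $E_j$ has result $\chi_j\in\{0,1\}$. There are theories $\varphi_0,\varphi_1,\ldots$, and $\varphi_i$ predicts the result $\varphi_{ij}\in\{0,1\}$ for $E_j$. The correct theory is $\varphi_r$, so $\chi_j=\varphi_{rj}$ for all $j$.

We say that $\varphi_i$ *errs* on $E_j$ if $\varphi_{ij}\ne\chi_j$. It is *refuted* once Alice has both computed $\varphi_{ij}$ and run $E_j$ for some such $j$. Theories keep their original indices throughout.

### 2.2 Procedures and costs

At each step Alice either computes a prediction, at cost $c>0$, or runs an experiment, at cost $d>0$. An *inference procedure* is any rule, possibly randomized, for choosing the next step from what she has seen.

For a given procedure, $f(c,d,r)$ is the expected cost incurred until $\varphi_0,\ldots,\varphi_{r-1}$ have all been refuted. It is infinite if, with positive probability, this never happens.

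### 2.3 Subjective probabilities

Expectations are taken under Alice's prior, given that $\varphi_r$ is correct. Under this prior the $\varphi_{ij}$ are independent fair bits. Hence the events "$\varphi_i$ errs on $E_j$", for $i<r$ and $j\ge0$, are independent fair coin tosses. These tosses are also independent of the results $\chi_j$, of the later theories, and of Alice's own random choices. We call the $r$ tosses belonging to one experiment its *column*.

## 3 Cost of refuting $r$ theories

The hypotheses on $r$ below hold for all large $r$ whenever $c$ and $d$ are fixed, so the following statement contains Rivest and Sloan's theorem.

**Theorem 1** *If $r\ge2^{16}$ and $cr\ge d\lg r$, then every inference procedure satisfies*
$$f(c,d,r)\ \ge\ 2cr+\tfrac14\,d\lg r .$$

**Proof:** We may assume that $f$ is finite. Let $N$ be the number of distinct predictions that Alice computes from $\varphi_0,\ldots,\varphi_{r-1}$ before they are all refuted, and let $M$ be the number of experiments she runs in that time. Then $f\ge c\,\mathrm E[N]+d\,\mathrm E[M]$.

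Each new prediction is an error with probability $1/2$, whatever came before, and Alice needs at least $r$ errors. The expected wait for $r$ heads is $2r$, so $\mathrm E[N]\ge2r$. If $\mathrm E[N]\ge3r$, then $f\ge 2cr+cr\ge2cr+d\lg r$ and we are done. So assume $\mathrm E[N]<3r$. It remains to show that $\mathrm E[M]\ge\frac14\lg r$.

Toss an infinite list of columns in advance, and give an experiment the next unused column when one of these $N$ predictions first concerns it. This does not change the distribution of the run, since nothing Alice has seen until then depends on that experiment's column. All her refutations of $\varphi_0,\ldots,\varphi_{r-1}$ now take place in the first $N$ columns.

Let $k=\lfloor\frac12\lg r\rfloor$. A fixed set of $k$ columns contains an error of each of the $r$ theories with probability $(1-2^{-k})^r\le e^{-\sqrt r}$. If $M\le k$, then either $N>r^2$ or some $k$ of the first $r^2$ columns have this property. By Markov's inequality and the union bound,
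$$\Pr\{M\le k\}\ \le\ \frac3r+r^{2k}e^{-\sqrt r}\ \le\ \frac12 , \tag{1}$$
since $r^{2k}\le2^{(\lg r)^2}\le2^{\sqrt r}$ for $r\ge2^{16}$. Thus $\mathrm E[M]\ge(k+1)/2\ge\frac14\lg r$. ∎

## 4 How Good Is the Bound?

The proof of the main theorem is complete. We now examine its constant and its condition on the costs.

### 4.1 The best constant

Changing the parameters improves both.

**Theorem 2** *Fix $a,\beta>0$ with $a+\beta<1$. For all $r$ beyond a threshold depending only on $a$ and $\beta$, and all costs with $d/c\le2^{r^\beta}$, every inference procedure satisfies*
$$f(c,d,r)\ \ge\ 2cr+a\,d\lg r .$$

**Proof:** Choose $b$ with $a<b<1-\beta$, and put
$$k=\lfloor b\lg r\rfloor,\qquad L=2r+2^{r^\beta}\lg r,\qquad n=\lceil rL\rceil .$$
As before, $\mathrm E[N]\ge2r$. If $\mathrm E[N]\ge L$, then $f\ge cL\ge2cr+d\lg r$. Otherwise the argument for (1), with $n$ columns in place of $r^2$, gives
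$$\Pr\{M\le k\}\ \le\ \frac1r+n^k e^{-r^{1-b}} .$$
The right side tends to $0$, because $k\ln n=O(r^\beta\lg r)=o(r^{1-b})$. Hence $\mathrm E[M]\ge(1-o(1))\,b\lg r\ge a\lg r$ for large $r$. ∎

For fixed $c$ and $d$ we may take $a$ arbitrarily close to $1$. The standard strategy matches this bound. It tests each theory in turn on $E_0,E_1,\ldots$ until the theory errs, running each experiment when it is first needed. It makes $2r$ predictions on average. It also has $\Pr\{M>t\}\le\min(1,r2^{-t})$, and summing over $t\ge0$ gives $\mathrm E[M]\le\lceil\lg r\rceil+2$. For fixed $c$ and $d$, the optimal expected cost is therefore
$$2cr+(1+o(1))\,d\lg r .$$

### 4.2 When thinking is very cheap

Some condition on $d/c$ is necessary. To see this, we extend Rivest and Sloan's "crucial experiment" from two theories to many.

**Theorem 3** *There is an inference procedure, independent of $c$, $d$ and $r$, such that for every $r=2^{2^t}$ with $t$ a positive integer,*
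$$f(c,d,r)\ \le\ c\,(r+1)2^{r+2}+d\lg\lg r .$$

**Proof:** Alice works in stages $s=1,2,\ldots$. In stage $s$ she sets $m=2^{2^s}$. She takes unused experiments one at a time, and for each she computes the predictions of the unrefuted theories among $\varphi_0,\ldots,\varphi_m$. (Theory $\varphi_m$ is one of them, since no earlier stage consulted it.) When she finds an experiment on which $\varphi_m$ predicts $1$ and the others predict $0$, she runs it and ends the stage.

Each trial uses at most $m+1$ predictions and succeeds with probability at least $2^{-(m+1)}$. The first $t$ stages thus use $t=\lg\lg r$ experiments and, on average, at most
$$\sum_{m\le r}(m+1)2^{m+1}\le(r+1)2^{r+2}$$
predictions. In stage $t$ we have $m=r$, so the experiment yields $1$ and refutes every remaining theory that precedes $\varphi_r$. ∎

For these $r$, taking $d/c=(r+1)2^{r+2}$ gives $f\le d\,(1+\lg\lg r)$. So in a bound of the form $2cr+d\,\Omega(\lg r)$, the constant and the threshold for $r$ cannot both be independent of the costs.

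## 5 Conclusions

Under the independent fair-bit prior, we have shown that

- the Rivest–Sloan bound follows, for every procedure and all fixed positive costs, from Markov's inequality and a union bound,
- for fixed costs, the best coefficient of $d\lg r$ is asymptotically $1$, and
- the bound persists for $d/c$ up to $2^{r^\beta}$, for any fixed $\beta<1$, but can fail when $d/c$ is of order $r2^r$.
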